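# The Optimal Query Complexity of Reaching Stationarity in Decision-Based Attacks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A decision-based attack searches for a small adversarial perturbation while seeing only predicted labels. Chen, Jordan and Wainwright analyzed the HopSkipJump iteration with exact gradients and obtained a rate slower than $t^{-1/2}$ for stationarity in $\ell_2$ distance. We determine the optimal rate, without gradients, in every $\ell_p$ distance with $2\le p\le\infty$. In dimension $d$, a deterministic attack brackets an $\epsilon$-stationary point with $O(dK\epsilon^{-2(1-1/p)})$ label queries, where $K$ is the curvature bound times the initial distance. We prove a matching lower bound for randomized attacks, even if they see exact scores, when $K$ exceeds a constant and $K/\epsilon$ is polynomial in $d$. In the same range, gradient access saves a factor of order exactly $d$.

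## I. Introduction

An adversarial example is a slightly perturbed input on which a classifier changes its decision. Finding the smallest such perturbation is a nonconvex problem, so a natural goal is a stationary point. Its cost depends on whether the attacker observes gradients, scores or labels.

Chen, Jordan and Wainwright [1] measure stationarity by $1-r$, where $r$ is the cosine of the angle between the perturbation and the normal to the decision boundary. Their main theorem bounds $1-r$ by $O(t^{-b})$ after $t$ iterations, for any $b<1/2$. To reach accuracy $\epsilon$, this guarantee calls for more than order $\epsilon^{-2}$ exact gradients and exact line searches. It does not cover their label-only attack or its $\ell_\infty$ version.

We settle the worst-case cost under all three forms of access. The table gives the results, with $K$ defined in Section III. The lower bounds hold in the range stated in Theorem 5.

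| Access | $\ell_2$ | $\ell_p$, $2<p<\infty$ | $\ell_\infty$ |
|---|---|---|---|
| Gradients | $\Theta(K/\epsilon)$ | $\Theta(K/\epsilon^{2-2/p})$ | $\Theta(K/\epsilon^2)$ |
| Scores | $\Theta(dK/\epsilon)$ | $\Theta(dK/\epsilon^{2-2/p})$ | $\Theta(dK/\epsilon^2)$ |
| Labels | $\Theta(dK/\epsilon)$ | $\Theta(dK/\epsilon^{2-2/p})$ | $\Theta(dK/\epsilon^2)$ |

The paper makes three contributions.

- We show that a constant step size gives the update of [1] a best-iterate rate of $1/t$.
- We give a deterministic label-only attack that attains the bounds above, with binary searches counted and no logarithmic factors. For $\ell_2$ it needs no more regularity than [1] assumes.
- We prove matching lower bounds. In the worst case, hiding the scores slows an attacker by only a constant factor.

**Roadmap.** Section II reviews earlier work. Section III sets up the problem and analyzes two iterations that use the boundary normal. Section IV tracks this normal from labels. Section V gives the lower bound, and Section VI discusses limitations. All proofs are in the Appendix.

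## II. Related work

### A. Decision-based attacks

Boundary Attack [2] performs a random walk near the decision boundary, and HopSkipJumpAttack [1] replaces the walk by steps along an estimated normal. Cheng et al. [3] minimize the distance to the boundary as a function of the ray direction. They reach gradient norm $\delta$ in $O(d/\delta^2)$ iterations, each requiring binary searches. Their analysis and that of Sign-OPT [4] assume that this ray function has a Lipschitz gradient. Under the assumptions of [1], which we adopt, it need not even be continuous, since a ray may graze the boundary. GeoDA [5] proves linear convergence in a model where the radius of curvature exceeds the distance to the boundary. We allow arbitrary curvature. None of these analyses gives a matching lower bound or a stationarity rate for $p>2$.

### B. Zeroth-order and nonconvex optimization

Tao et al. [6] show that estimating a normalized gradient to Euclidean error $\sigma$ takes $\Theta(d\log(1/\sigma))$ comparisons. Like them, we use sign tests to compare each coordinate with a reference direction. We avoid the logarithm by starting from the previous estimate, and our procedure is deterministic and works in the dual norm.

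Our outer iteration takes Frank–Wolfe steps. Its analysis draws on the nonconvex descent argument of Lacoste-Julien [7] and the scaling inequality for uniformly convex sets used by Kerdreux et al. [8]. The inscribed ball in Theorem 1 is the device of the moving balls method [9].

Carmon et al. [10] proved lower bounds for stationarity using a chain of hidden directions. For unconstrained Euclidean problems that need $T$ gradients, Xia and Yuan [11] proved a randomized lower bound of $\Omega(dT)$ function values when $d\gtrsim T\log T$. Peng et al. [12] obtained a deterministic version.

The closest work to our lower bound is [11]. It couples a chain to a workspace in which every stage hides a new direction, and it also nests chains to a fixed depth. We use both ideas, and for $p=2$ our bound is the decision-boundary counterpart of theirs. Our construction also controls each block of variables at its own scale. This yields the larger exponents for $p>2$ and allows $T$ to be any polynomial in $d$.

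## III. An optimization framework

Place the original input at the origin. Let $S:\mathbb R^d\to\mathbb R$ be the continuously differentiable margin function, so that $x$ is adversarial exactly when $S(x)>0$. Zeros of $S$ are *boundary points*. We assume $S(0)<0$ and are given $x_0$ with $S(x_0)>0$. As in the analysis of [1], we impose no box constraint.

Fix $p\in[2,\infty]$, let $1/p+1/q=1$, and put $R=\|x_0\|_p$. Let $\mathcal X$ be the closed $\ell_p$ ball about the origin of radius $R$ if $p=2$, and of radius $2R$ if $p>2$. We assume
$$
\|\nabla S(x)-\nabla S(y)\|_q\le L\|x-y\|_p,\qquad \|\nabla S(z)\|_q\ge\tilde C>0 \tag{1}
$$
for all $x,y\in\mathcal X$ and all boundary points $z$ with $\|z\|_p\le R$. For $p=2$ these are the conditions of [1]. Set
$$
\kappa=L/\tilde C,\qquad K=\kappa R.
$$
By increasing $L$, we may assume $K\ge1$. Our algorithms are given $\kappa$.

Define
$$
n(x)=\frac{\nabla S(x)}{\|\nabla S(x)\|_q},\qquad r(x)=\frac{\langle n(x),x\rangle}{\|x\|_p}.
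$$
For $p=2$ this is the cosine used in [1]. In general, $r(x)=1$ says that $n(x)$ is a subgradient of the norm at $x$. At a boundary point, this is the first-order condition for minimizing $\|x\|_p$ subject to $S(x)\ge0$. We call a boundary point *$\epsilon$-stationary* if $1-r\le\epsilon$.

Finitely many labels cannot locate a boundary point exactly, so our attack returns an *$\epsilon$-bracket*. This is a segment $[x^-,x^+]$ on a ray from the origin such that
$$
\|x^-\|_p<\|x^+\|_p\le R,\qquad S(x^-)\le0<S(x^+),
$$
and $1-r\le\epsilon$ at every nonzero point of the segment. Thus $x^+$ is an adversarial example with $1-r(x^+)\le\epsilon$, and bisection converges to an $\epsilon$-stationary point.

### A. A faster rate for $\ell_2$ distance

The update of [1] moves from a boundary point $x_t$ to $x_t+\xi_t n(x_t)$ and then returns to the boundary along the segment to the origin. We take the crossing nearest the origin. Let $\rho_\star>0$ be the distance from the origin to the boundary.

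**Theorem 1.** *Let $p=2$, let $x_1$ be a boundary point with $\|x_1\|_2\le R$, and take $\xi_t=1/\kappa$. The update is well defined, and*
$$
\sum_{t\ge1}\bigl(1-r(x_t)\bigr)\le K+\log(R/\rho_\star).
$$

The best of the first $t$ iterates therefore has $1-r=O(1/t)$, and it can be identified from the gradients. The bound in [1] is stated for every iterate, but it is derived from a convergent series, which likewise controls the best one. Our proof inscribes a ball in the adversarial region; see Appendix A.

### B. Extension to $\ell_p$ distance

The next iteration covers all $p\ge2$, tolerates errors in the normal, and has no dependence on $\rho_\star$. For $\epsilon\in(0,1]$, put
$$
\sigma=\epsilon^{1/q}/100,\qquad h=\sigma/\kappa,\qquad \tau=\sigma^2/\kappa.
$$
Let $D_s x$ be the result of moving $x$ toward the origin by $\ell_p$ distance $s$, stopping at the origin if it is reached.

**Algorithm 1 (chord descent).** Start from $x=x_0$ and repeat:

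1. If $S(D_\tau x)>0$, replace $x$ by $D_\tau x$ and begin the next iteration.
2. Obtain $m$ with $\|m\|_q=1$ and $\|m-n(z)\|_q\le\sigma$ for some boundary point $z\in[D_\tau x,x]$.
3. If $\langle m,x\rangle\ge(1-\epsilon/4)\|x\|_p$, return $[D_\tau x,x]$.
4. Choose $v$ with $\|v\|_p=\langle m,v\rangle=1$ and put $y=\|x\|_p v$. If $\|y-x\|_p\le h$, return $[D_{2h}y,y]$.
5. Replace $x$ by $D_\tau\bigl(x+h(y-x)/\|y-x\|_p\bigr)$.

**Theorem 2.** *Algorithm 1 returns an $\epsilon$-bracket within $T=10^4K\epsilon^{-2/q}+1$ iterations. With gradient access, one may take $m=n(x)$ in Step 2.*

Uniform convexity makes $S$ grow along the chord from $x$ to $y$ fast enough to pay for an inward step of length $\tau$. If the chord is shorter than $h$, the normal barely changes along it, and $y$ is already nearly stationary. See Appendix B.

## IV. A decision-based algorithm based on tracking the normal

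We now observe only $\phi(x)$, which is $1$ if $S(x)>0$ and $-1$ otherwise. It remains to implement Step 2.

### A. Sign tests near the boundary

Set
$$
\mu=\frac{\sigma}{120d^2},\qquad \delta=\frac{\mu}{25\kappa d^2},\qquad \theta=\frac{\delta\mu}{2}.
$$
Bisect $[D_\tau x,x]$ to find a point $\hat z$ within distance $\theta$ of a boundary point $z$ on this segment. Since $\tau/\theta=720000\,d^6$, this takes $O(1+\log d)$ queries, whatever $K$ and $\epsilon$ are.

For $p>2$, define $\mathrm{Ask}(w)=\phi(\hat z+\delta w)$. For $p=2$, we tilt the query inward to keep it in $\mathcal X$. Put $u=x/\|x\|_2$, choose $\varsigma\in\{-1,1\}$ with $\langle\varsigma w,u\rangle\le0$, and define
$$
\mathrm{Ask}(w)=\varsigma\,\phi\bigl(\hat z+\delta(\varsigma w-\mu u)\bigr).
$$
In both cases, Ask approximates the sign of $\langle n(z),w\rangle$.

### B. Updating the previous estimate

First compute the sign vector $b$ with $b_i=\mathrm{Ask}(e_i)$.

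Given $c\in[-1,1]^d$ and a mesh $\omega>0$, the procedure $\mathrm{Walk}(c,\omega)$ produces coordinate $i$ of its output as follows. Start at $s=c_i$ and evaluate $\mathrm{Ask}(e_i-sb)$. Add $\omega$ times the answer to $s$ and ask again. When the answer first changes, output the last value of $s$ queried.

**Algorithm 2 (tracking).** Given a previous estimate $m'$ with $\|m'\|_q=1$, compute
$$
\nu^{(1)}=\mathrm{Walk}\Bigl(0,\frac1{4d}\Bigr),\qquad
\nu^{(2)}=\mathrm{Walk}\Bigl(\frac{m'}{\|m'\|_1},\frac{\sigma\|\nu^{(1)}\|_q}{6d^{1/q}}\Bigr),
$$
and return $m=\nu^{(2)}/\|\nu^{(2)}\|_q$.

**Theorem 3.** *For every such $m'$, the output satisfies $\|m-n(z)\|_q\le\sigma$. Including the computation of $b$, the number of label queries is at most*
$$
11d+24d\,\|m'-n(z)\|_q/\sigma.
$$

The first walk finds the right mesh. The cost of the second is governed by how far the normal has moved. See Appendix C.

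### C. The complete attack

Run Algorithm 1 with this implementation of Step 2. Pass each estimate to the next call of Algorithm 2, starting from $m'=e_1$.

**Theorem 4.** *There is an absolute constant $C$ such that, for all $d\ge1$, $p\in[2,\infty]$, $K\ge1$ and $\epsilon\in(0,1]$, this deterministic attack returns an $\epsilon$-bracket after at most*
$$
C\,dK\epsilon^{-2(1-1/p)}
$$
*label queries.*

The normal moves by $O(\sigma)$ per iteration on average, so an average iteration costs $O(d)$ queries. See Appendix D.

## V. A matching lower bound

For the lower bound we ask less of the attacker. It may query anywhere, and it *succeeds* if it outputs $\hat x$ with $\|\hat x\|_p\le R$ such that $[0,\hat x]$ contains an $\epsilon$-stationary point. A *score query* returns $S(x)$, and a *gradient query* returns $(S(x),\nabla S(x))$.

**Theorem 5.** *For every integer $a\ge1$ there are $c,K_0>0$, depending only on $a$, with the following property. Let*
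$$
p\in[2,\infty],\qquad K\ge K_0,\qquad 0<\epsilon\le1/2,\qquad K/\epsilon\le d^a.
$$
*There is a distribution over smooth functions $S$ satisfying (1), with a common $x_0$ and $LR/\tilde C=K$, on which every randomized attack succeeds with probability at most $1/4$ if it uses either*

- *at most $c\,dK\epsilon^{-2(1-1/p)}$ score queries, or*
- *at most $c\,K\epsilon^{-2(1-1/p)}$ gradient queries.*

A score determines the label, so Theorems 2, 4 and 5 establish the table in Section I.

The construction uses two kinds of chains. The outer chains have about $1/\epsilon$ stages in total. Within each of these stages, inner chains force about $K\epsilon^{1-2/q}$ steps while keeping their coordinates near zero, where the $\ell_p$ sphere is flattest. Every step hides a new vector in a shared space of dimension proportional to $d$. See Appendix E.

## VI. Discussion

We have determined the worst-case cost of stationarity for the problem studied in [1], in both of its norms and all intermediate ones. The results concern stationarity in exact arithmetic. We make no claim about global optimality or about performance on trained networks.

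Unlike HopSkipJumpAttack, our attack needs an upper bound on $K$. If none is known, using $\log(e/\epsilon)$ is valid for all sufficiently small $\epsilon$ on any fixed instance, and it preserves the exponent. Our lower bound does not cover $K$ near $1$ or superpolynomial $K/\epsilon$. We also leave the case $p<2$ open.

## References

[1] J. Chen, M. I. Jordan, M. J. Wainwright. HopSkipJumpAttack: A query-efficient decision-based attack. arXiv:1904.02144.

[2] W. Brendel, J. Rauber, M. Bethge. Decision-based adversarial attacks: Reliable attacks against black-box machine learning models. ICLR, 2018.

[3] M. Cheng, T. Le, P.-Y. Chen, J. Yi, H. Zhang, C.-J. Hsieh. Query-efficient hard-label black-box attack: An optimization-based approach. arXiv:1807.04457.

[4] M. Cheng, S. Singh, P. Chen, P.-Y. Chen, S. Liu, C.-J. Hsieh. Sign-OPT: A query-efficient hard-label adversarial attack. arXiv:1909.10773.

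[5] A. Rahmati, S.-M. Moosavi-Dezfooli, P. Frossard, H. Dai. GeoDA: A geometric framework for black-box adversarial attacks. arXiv:2003.06468.

[6] X. Tao, C. Zhang, H. Wang, Y. Zhang, T. Li. Gradient testing and estimation by comparisons. arXiv:2405.11454.

[7] S. Lacoste-Julien. Convergence rate of Frank-Wolfe for non-convex objectives. arXiv:1607.00345.

[8] T. Kerdreux, A. d'Aspremont, S. Pokutta. Projection-free optimization on uniformly convex sets. arXiv:2004.11053.

[9] A. Auslender, R. Shefi, M. Teboulle. A moving balls approximation method for a class of smooth constrained minimization problems. SIAM J. Optim. 20, 2010.

[10] Y. Carmon, J. C. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. Math. Program. 184, 2020.

[11] Y. Xia, X.-T. Yuan. On global joint lower bounds in zeroth-order nonconvex optimization. arXiv:2610.19652.

[12] Y. Peng, Z. Tang, W. Jia. Lower bounds for smooth nonconvex zeroth-order optimization: The price of determinism under low curvature trace. arXiv:2610.27550.

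[13] B. S. Kashin. Diameters of some finite-dimensional sets and classes of smooth functions. Izv. Akad. Nauk SSSR Ser. Mat. 41, 1977.

[14] K. Ball. An elementary introduction to modern convex geometry. In *Flavors of Geometry*, 1997.

## Appendix: Proofs

We repeatedly use the fact that, for nonzero vectors in any norm,
$$
\Bigl\|\frac{v}{\|v\|}-\frac{w}{\|w\|}\Bigr\|\le\frac{2\|v-w\|}{\|w\|}. \tag{2}
$$
When a boundary point $z$ with $\|z\|_p\le R$ is fixed, we write $\bar S=S/\|\nabla S(z)\|_q$. By (1), every $x\in\mathcal X$ satisfies
$$
\|\nabla\bar S(x)-n(z)\|_q\le\kappa\|x-z\|_p,\qquad
|\bar S(x)-\langle n(z),x-z\rangle|\le\frac\kappa2\|x-z\|_p^2. \tag{3}
$$

### A. Proof of Theorem 1

Put $\xi=1/\kappa$, $\rho_t=\|x_t\|_2$ and $c=x_t+\xi n(x_t)$. Assume inductively that $\rho_t\le R$. Applying (3) with $z=x_t$ gives
$$
\bar S(x)\ge\frac{\xi^2-\|x-c\|_2^2}{2\xi}\qquad(x\in\mathcal X).
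$$
Since $S(0)<0$, we have $\|c\|_2>\xi$. The point $D_\xi c$ has norm $\|c\|_2-\xi\le\rho_t$, so it lies in $\mathcal X$ and satisfies $S(D_\xi c)\ge0$. Hence $x_{t+1}$ exists and $\rho_{t+1}\le\|c\|_2-\xi$.

Now $\|c\|_2^2=(\rho_t+\xi)^2-2\rho_t\xi(1-r(x_t))$. Concavity of the square root gives
$$
\rho_{t+1}\le\rho_t-\frac{\rho_t\xi}{\rho_t+\xi}\bigl(1-r(x_t)\bigr).
$$
Therefore
$$
1-r(x_t)\le\Bigl(\kappa+\frac1{\rho_t}\Bigr)(\rho_t-\rho_{t+1})
\le\kappa(\rho_t-\rho_{t+1})+\log\frac{\rho_t}{\rho_{t+1}}.
$$
Summing over $t$ proves the theorem. ∎

### B. Proof of Theorem 2

**Lemma 1.** *Let $\|u\|_p=\|v\|_p=\|m\|_q=\|n\|_q=\langle m,v\rangle=1$, and put $\Delta=1-\langle m,u\rangle$. Then*
$$
\|v-u\|_p\le3\Delta^{1/p},\qquad 1-\langle n,u\rangle\le2\Delta+2\|n-m\|_q^q,
$$
*where $\Delta^{1/p}=1$ for $p=\infty$.*

*Proof.* The first bound is immediate for $p=\infty$. For finite $p$, Clarkson's inequality gives
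$$
\Bigl\|\frac{v-u}2\Bigr\|_p^p\le1-\Bigl\|\frac{v+u}2\Bigr\|_p^p\le1-(1-\Delta/2)^p\le p\Delta/2,
$$
and $2(p/2)^{1/p}\le3$.

For $1\le q\le2$, we have $|s+t|^q+|s-t|^q\le2|s|^q+2|t|^q$. Apply this coordinatewise to $m$ and $n-m$ to get $\|2m-n\|_q^q\le1+2\|n-m\|_q^q$. Thus $\langle2m-n,u\rangle\le1+2\|n-m\|_q^q$, which is the second bound. ∎

We show that every nonterminal iteration keeps $S(x)>0$ and reduces $\|x\|_p$ by at least $\tau$, and that every returned segment is an $\epsilon$-bracket. The iteration bound $R/\tau+1=T$ then follows. For Step 1 the claim is clear, because the origin is not adversarial.

Suppose Step 2 is reached. On the convex set
$$
U=\{x':\|x'\|_p\le R,\ \|x'-z\|_p\le4h\},
$$
inequalities (2) and (3) give
$$
\|\nabla\bar S(x')-m\|_q\le5\sigma,\qquad \|n(x')-m\|_q\le10\sigma. \tag{4}
$$
By Lemma 1, every nonzero $x'\in U$ with $\langle m,x'\rangle\ge(1-\epsilon/4)\|x'\|_p$ satisfies
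$$
1-r(x')\le\epsilon/2+2(10\sigma)^q\le\epsilon. \tag{5}
$$
So a segment returned in Step 3 is an $\epsilon$-bracket.

Otherwise let $u=x/\|x\|_p$, so that $\Delta>\epsilon/4$, and let $w=(y-x)/\|y-x\|_p$. Lemma 1 gives
$$
\langle m,w\rangle=\frac{\Delta}{\|v-u\|_p}\ge\frac{\Delta^{1/q}}3\ge8\sigma.
$$
For $0\le s\le\min\{h,\|y-x\|_p\}$, the point $x+sw$ lies in $U$, and it remains there after an inward move of length at most $2h$. By (4),
$$
\bar S(x+sw)\ge\bar S(x)+3\sigma s>3\sigma s. \tag{6}
$$

If Step 4 returns, then $S(y)>0$ by (6). Also $\bar S(y)\le(1+5\sigma)(h+\tau)<1.1h$. Either $D_{2h}y=0$, or (4) gives
$$
\bar S(D_{2h}y)<1.1h-2h(1-5\sigma)<0.
$$
In both cases $S(D_{2h}y)<0$, and (5) shows that the output is an $\epsilon$-bracket.

In Step 5, the new point has $\bar S>3\tau-(1+5\sigma)\tau>0$. In particular it is nonzero, so its norm is $\|x+hw\|_p-\tau\le\|x\|_p-\tau$.

Finally, $\|n(x)-n(z)\|_q\le2\kappa\tau\le\sigma$, so $m=n(x)$ is a valid choice. ∎

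### C. Proof of Theorem 3

Write $n=n(z)$. We first show that
$$
\mathrm{Ask}(w)=\operatorname{sign}\langle n,w\rangle
\quad\text{if }\|w\|_p\le3d\text{ and }|\langle n,w\rangle|>2\mu. \tag{7}
$$
The query point is $\hat z+\delta w'$, where $w'=w$ for $p>2$ and $w'=\varsigma w-\mu u$ for $p=2$. In both cases $\|w'\|_p\le4d$ and $|\langle n,w'\rangle|>\mu$.

For $p>2$, the query lies in $\mathcal X$ because $4d\delta\le1/\kappa\le R$. For $p=2$, write $\hat z=\rho u$ with $0\le\rho\le R$. Since $16d^2\delta^2\le R\delta\mu$,
$$
\|\hat z+\delta w'\|_2^2\le\rho^2-2\rho\delta\mu+R\delta\mu\le R^2.
$$
The last inequality holds at $\rho=0$ and $\rho=R$, and hence in between by convexity.

The query is within $5d\delta$ of $z$, so (3) gives
$$
|\bar S(\hat z+\delta w')-\delta\langle n,w'\rangle|\le\theta+\frac\kappa2(5d\delta)^2=\delta\mu.
$$
This proves (7).

Let $\nu=n/\|n\|_1$, and note that $d^{-1/p}\le\|\nu\|_q=1/\|n\|_1\le1$. By (7), $0\le\|n\|_1-\langle n,b\rangle\le4d\mu$. For $|s|\le2$ it follows that
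$$
\bigl|\langle n,e_i-sb\rangle-\|n\|_1(\nu_i-s)\bigr|\le8d\mu.
$$
Hence $\mathrm{Ask}(e_i-sb)=\operatorname{sign}(\nu_i-s)$ whenever $|s|\le2$ and $|\nu_i-s|>10d\mu=\sigma/(12d)$.

Consider a walk with $\sigma/(12d)\le\omega\le1/4$. It moves up only from $s\le\nu_i+\omega$ and down only from $s\ge\nu_i-\omega$. It therefore stays in $[-2,2]$ and stops within $2\omega$ of $\nu_i$. Over all coordinates, it uses at most $3d+\|c-\nu\|_1/\omega$ queries, and its output is within $2\omega d^{1/q}$ of $\nu$ in $\ell_q$.

The first walk thus costs at most $7d$ queries and gives $\|\nu^{(1)}-\nu\|_q\le\|\nu\|_q/2$. The mesh of the second walk then satisfies
$$
\frac{\sigma}{12d}\le\frac{\sigma\|\nu\|_q}{12d^{1/q}}\le\omega\le\frac{\sigma\|\nu\|_q}{4d^{1/q}}\le\frac14.
$$
So $\|\nu^{(2)}-\nu\|_q\le\sigma\|\nu\|_q/2$, and (2) gives $\|m-n\|_q\le\sigma$. By (2) again,
$$
\Bigl\|\frac{m'}{\|m'\|_1}-\nu\Bigr\|_1\le2d^{1/p}\|\nu\|_q\|m'-n\|_q.
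$$
The second walk therefore costs at most $3d+24d\|m'-n\|_q/\sigma$ queries. Adding the $d$ queries for $b$ completes the proof. ∎

### D. Proof of Theorem 4

Correctness follows from Theorems 2 and 3. Let $z_i$ and $m_i$ be the boundary point and the estimate at the $i$th call of Algorithm 2, with $m_0=e_1$.

Each iteration moves $x$ by at most $h+\tau$, and each $z_i$ is within $\tau$ of the current iterate. Hence
$$
\sum_{i\ge2}\|z_i-z_{i-1}\|_p\le T(h+3\tau)\le2Th.
$$
By (2) and (3), $\|n(z_i)-n(z_{i-1})\|_q\le2\kappa\|z_i-z_{i-1}\|_p$. Therefore
$$
\sum_{i\ge1}\|m_{i-1}-n(z_i)\|_q\le2+T\sigma+4\kappa Th=2+5T\sigma.
$$
By Theorem 3, tracking costs at most $131dT+48d/\sigma$ queries in total. Step 1 and the bisections cost $O(T(1+\log d))$. Since $1/\sigma\le T$, the total is $O(dT)$. ∎

### E. Proof of Theorem 5

We build a Euclidean function whose large values are hard to find, and then embed it in $\ell_p$. Unmarked norms are Euclidean or operator norms.

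#### 1) Locks

Let $Y$ be an orthogonal sum of blocks $Y_B$, with assigned radii $s_B>0$ satisfying $\sum_Bs_B^2\le2$. For $A\ge1$, call a smooth function $g:Y\to[0,1]$ an *$A$-lock* if it has two properties.

- **(L1)** Everywhere, $\|\nabla^2g\|\le A$ and $\|\nabla_Bg\|\le As_B$ for all $B$.
- **(L2)** If $g(y)\le3/4$ and $\|y_B\|\le2s_B$ for all $B$, then there are a block $B$ and a point $\zeta\in Y_B$ with $\|\zeta\|\le s_B$ and $\langle\nabla_Bg(y),\zeta-y_B\rangle\ge s_B^2/A$.

Fix a query type, either score or gradient. A random lock is *$(Q,\alpha)$-hard* if every deterministic algorithm making $Q$ queries has probability at most $\alpha$ of querying a point with $g\ge1/2$.

For a unit vector $v$, define $\beta_v(y)=4^{-\|y-v\|^2}$.

**Lemma 2.** *With one block of radius $1$, $\beta_v$ is an $A_0$-lock for an absolute constant $A_0$. Let $v$ be uniform on the unit sphere of $\mathbb R^k$. Then $\beta_v$ is $(Q,2Q/k)$-hard for score queries when $1\le Q\le k$, and $(1,2/k)$-hard for gradient queries. Moreover, $\Pr[\beta_v(y)\ge1/2]\le e^{-k/4}$ for each fixed $y$.*

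*Proof.* Differentiation gives (L1). For (L2), take $\zeta=v$. The quantity
$$
\langle\nabla\beta_v(y),v-y\rangle=2(\log4)\|y-v\|^2\beta_v(y)
$$
is bounded below by a positive constant when $\beta_v(y)\le3/4$ and $\|y-v\|\le3$.

A score query at $y$ reveals only $\langle v,y\rangle$. Choose orthonormal vectors $u_1,\dots,u_Q$ adaptively, so that the first $t$ span a space containing the first $t$ queries. Reveal $\langle v,u_t\rangle$ at time $t$. Given the past, the remaining component of $v$ is rotation invariant, so induction gives $\mathbb E\langle v,u_t\rangle^2=1/k$.

A query with $\beta_v\ge1/2$ has $\|y-v\|^2\le1/2$, which forces $\sum_t\langle v,u_t\rangle^2\ge1/2$. Markov's inequality bounds the probability of this by $2Q/k$. For $Q=1$ the query type is irrelevant.

Finally, $\|y-v\|^2\le1/2$ implies $y\neq0$ and $\langle v,y/\|y\|\rangle\ge1/\sqrt2$. The last claim follows from the cap bound $\Pr[\langle v,u\rangle\ge s]\le e^{-ks^2/2}$, valid for unit $u$ and $0\le s<1$ [14]. ∎

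#### 2) Chaining locks

Fix two smooth functions on $[0,1]$.

- The function $\psi$ is nondecreasing, takes values in $[0,0.9]$, and vanishes on $[0,1/2]$. It satisfies $\psi(3/4)\ge0.8$ and $\psi'\ge1$ on $[2/3,3/4]$.
- The function $\gamma$ takes values in $[0,1]$, equals $1$ on $[0,2/3]$, and vanishes on $[3/4,1]$.

Put $\eta=1/(20+8\|\gamma'\|_\infty)$.

Let $N$ be a positive multiple of $4$. Take $A$-locks $g_1,\dots,g_N$ on $Y$, all with the same blocks and radii, and unit vectors $v_1,\dots,v_N\in\mathbb R^{k'}$. For $y_0\in Y$ and $y_1,\dots,y_N\in\mathbb R^{k'}$, abbreviate
$$
g_i=g_i(y_0),\quad \beta_i=\beta_{v_i}(y_i),\quad \gamma_i=\gamma(\beta_i),\quad
w_i=\gamma_i\prod_{l<i}(1-\gamma_l),\quad \Phi_i=g_i+\psi(g_i)\beta_i.
$$
Define
$$
H=\sum_{i=1}^N\psi(\beta_i)+\eta\sum_{i=1}^Nw_i\Phi_i,\qquad G(y)=\frac1NH(\sqrt N\,y).
$$
The weights $w_i$ select the first unfinished stage, and $\Phi_i$ reveals $v_i$ only once $g_i$ is large.

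For $G$, give each new block $y_i$ the radius $1/\sqrt N$ and each old block the radius $s_B/\sqrt N$. The squared radii sum to at most $1+2/N\le2$. Also $0\le H\le0.9N+2\eta\le N$, so $G$ takes values in $[0,1]$.

**Lemma 3.** *The function $G$ is an $A'$-lock, where $A'$ depends only on $A$.*

*Proof.* By scaling, it suffices to verify (L1) and (L2) for $H$, with radii $1$ and $s_B$ and with the threshold $3N/4$ in (L2).

We first bound the derivatives of the weights. Let $W=\sum_ic_iw_i$ with constants $|c_i|\le1$. Regard the $\gamma_i$ as success probabilities of independent coins, so that $w_i$ is the probability that coin $i$ is the first success. Put
$$
\pi_i=\prod_{l<i}(1-\gamma_l),\qquad \pi_{ij}=\prod_{l<j,\ l\ne i}(1-\gamma_l)\quad(i<j).
$$
The positions of the first success and of the first two successes give
$$
\sum_i\gamma_i\pi_i\le1,\qquad \sum_{i<j}\gamma_i\gamma_j\pi_{ij}\le1. \tag{8}
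$$
The function $W$ is multilinear in the $\gamma_i$. Moreover, $\partial W/\partial\gamma_j=\pi_j(c_j-W_{>j})$, where $W_{>j}\in[-1,1]$ depends only on the later coins. Thus
$$
|\partial W/\partial\gamma_j|\le2\pi_j,\qquad |\partial^2W/\partial\gamma_i\partial\gamma_j|\le2\pi_{ij}. \tag{9}
$$

As a function of $y_i$, the quantity $\gamma_i$ is nonnegative and has a bounded Hessian. Hence $\|\nabla\gamma_i\|^2\le C\gamma_i$ for an absolute constant $C$. By (8) and (9), $\|\nabla W\|^2\le4C$, and the off-diagonal blocks of $\nabla^2W$ have total squared Frobenius norm at most $8C^2$. The diagonal blocks $(\partial W/\partial\gamma_i)\nabla^2\gamma_i$ have bounded operator norm.

Choosing the $c_i$ to be suitable signs shows that, along any line of unit speed, $\sum_i|w_i'|$ and $\sum_i|w_i''|$ are bounded by absolute constants. The first two derivatives of each $\Phi_i$ are bounded in terms of $A$. Also, $\sum_i\psi(\beta_i)$ has a bounded block-diagonal Hessian. The product rule now bounds $\|\nabla^2H\|$ in terms of $A$.

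The block gradients are
$$
\nabla_{y_0}H=\eta\sum_iw_i\bigl(1+\psi'(g_i)\beta_i\bigr)\nabla g_i,\qquad
\nabla_{y_l}H=\varrho_l\nabla\beta_l,
$$
where
$$
\varrho_l=\psi'(\beta_l)+\eta w_l\psi(g_l)+\eta\gamma'(\beta_l)\sum_i\Phi_i\frac{\partial w_i}{\partial\gamma_l}.
$$
By (9), the last term has absolute value at most $4\eta\|\gamma'\|_\infty\le1/2$. These formulas complete the proof of (L1).

For (L2), suppose that $H\le3N/4$ and every block is within twice its radius. If some $\beta_l$ lies in $[2/3,3/4]$, then $\varrho_l\ge1/2$, and we apply (L2) for $\beta_l$.

Otherwise, since $\psi(3/4)\ge0.8$, there is a first index $i$ with $\beta_i<2/3$. Then $w_i=1$, all other weights vanish, and every $\gamma'(\beta_l)$ is zero. There are two cases.

- If $g_i\le3/4$, then $\nabla_{y_0}H$ is a multiple of $\nabla g_i$ with coefficient at least $\eta$. Apply (L2) for $g_i$.
- If $g_i>3/4$, then $\varrho_i\ge0.8\eta$. Apply (L2) for $\beta_i$. ∎

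**Lemma 4.** *Suppose the $g_i$ are $(Q,\alpha)$-hard, the $v_i$ are uniform, and all are independent. Then $G$ is $(NQ/4,\ 2\alpha+N^2Qe^{-k'/4})$-hard for the same query type.*

*Proof.* Work in the coordinates of $H$. Let $H^{(i)}$ be obtained from $H$ by setting $\beta_l=0$ for all $l\ge i$. It depends only on $g_1,\dots,g_i$ and $v_1,\dots,v_{i-1}$.

Run an algorithm making $NQ/4$ queries against the following simulation. A counter $i$ starts at $1$. On each query, increment it while $i\le N/2$ and $g_i(y_0)\ge1/2$. If $i>N/2$, halt. Otherwise answer using $H^{(i)}$.

Call stage $i$ *short* if the counter leaves $i$ after fewer than $Q$ answers from $H^{(i)}$. Condition on all the $v_l$ and on $g_1,\dots,g_{i-1}$. This determines the run until the counter reaches $i$, including the pending query. From then until the stage ends, the simulation is a deterministic algorithm querying $g_i$. So stage $i$ is short with probability at most $\alpha$. Halting requires at least $N/4$ of the $N/2$ stages to be short. By Markov's inequality, it has probability at most $2\alpha$.

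Say that a *leak* occurs if a query answered at stage $i$ has $\beta_l\ge1/2$ for some $l\ge i$. As long as the counter is at most $l$, the simulation does not involve $v_l$. Lemma 2 and a union bound over queries and indices show that a leak has probability at most $N^2Qe^{-k'/4}$.

Suppose there is no halt and no leak. Each query answered at stage $i$ then has $g_i<1/2$ and $\beta_l<1/2$ for all $l\ge i$. In a neighborhood of the query, $\psi(g_i)=0$, and $\psi(\beta_l)=0$ and $\gamma_l=1$ for $l\ge i$. Thus $H=H^{(i)}$ there, and the simulated run equals the true run. At each query, $H\le0.9(i-1)+2\eta<N/2$, so $G<1/2$. ∎

#### 3) Confinement

Let $G$ be an $A$-lock. Choose a smooth convex function $\chi$ on $[0,\infty)$ that vanishes on $[0,1]$, has bounded second derivative, and satisfies $\chi'(2)\ge2A$. Put
$$
P(y)=\sum_Bs_B^2\,\chi(\|y_B\|/s_B),\qquad f=G-P.
$$
Then $f\le1$, $f(0)\ge0$ and $\|\nabla^2f\|\le C_1$, where $C_1$ depends only on $A$.

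**Lemma 5.** *For every $y$ and every block $B$,*
$$
\langle\nabla_Bf,y_B\rangle\le2s_B\min\{\|\nabla_Bf\|,As_B\}.
$$
*If $G(y)\le3/4$, then some block satisfies $\|\nabla_Bf(y)\|\ge s_B/(3A)$.*

*Proof.* If $\|y_B\|\ge2s_B$, then $\nabla_BP$ points along $y_B$ and has norm at least $2As_B$. By (L1), $\langle\nabla_Bf,y_B\rangle<0$ and $\|\nabla_Bf\|\ge As_B$.

If $\|y_B\|<2s_B$, the first claim follows from Cauchy–Schwarz, (L1) and $\langle\nabla_BP,y_B\rangle\ge0$.

It remains to prove the second claim when all blocks are within twice their radii. Take $B$ and $\zeta$ from (L2). The penalty on this block is convex and is minimized at $\zeta$, so $\langle\nabla_BP,\zeta-y_B\rangle\le0$. Hence $\langle\nabla_Bf,\zeta-y_B\rangle\ge s_B^2/A$, while $\|\zeta-y_B\|\le3s_B$. ∎

#### 4) The hard instance

Kashin's theorem [13] gives an absolute constant $c_0>0$ such that every $\mathbb R^{2k}$ has a $k$-dimensional subspace on which $\|w\|_1\ge c_0\sqrt{2k}\,\|w\|_2$. Multiply an isometry onto this subspace by $(2k)^{1/2-1/q}$. By Hölder's inequality, the resulting map $E:\mathbb R^k\to\mathbb R^{2k}$ satisfies
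$$
c_0\|\zeta\|\le\|E\zeta\|_q\le\|\zeta\|. \tag{10}
$$

Let $j=2a$. Let $A$ be the constant obtained from $A_0$ by $2j$ applications of Lemma 3, and let $C_1$ be the corresponding confinement constant. Both depend only on $a$, as do all implicit constants below. Set
$$
\Lambda=\sqrt{\frac{K}{9C_1}},\qquad c_1=\frac{c_0}{30A^2},\qquad M=8^{j+1},
$$
$$
N_2=4\lceil\epsilon^{-1/j}\rceil,\qquad \omega_0=N_2^{-j},\qquad
Z=\Bigl(\frac{c_1\Lambda}{M}\Bigr)^2\omega_0^{1-2/q},\qquad N_1=4\lfloor Z^{1/j}/4\rfloor.
$$
Choose $K_0$ so large that $c_1\Lambda\ge2^jM$ and $c_0\Lambda\ge12$. Then $Z\ge4^j$, and
$$
8^{-j}\epsilon\le\omega_0\le\epsilon,\qquad 2^{-j}Z\le N_1^j\le Z. \tag{11}
$$
Since $Z=O(K/\epsilon)$ and $K/\epsilon\le d^a$, both $N_1$ and $N_2$ are $O(\sqrt d)$. Also $d\ge K_0^{1/a}$, so we may assume that $d$ is large.

Start from the random lock of Lemma 2 in dimension $k=\lfloor d/4\rfloor$. Chain independent copies $j$ times with $N=N_1$, and then $j$ times with $N=N_2$. Use $k'=\lceil d^{1/4}\rceil$ throughout. Call the result $G$, and let $f=G-P$. Its domain has dimension at most $d/4+O(d^{3/4})\le(d-1)/2$.

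Partition the blocks into groups $J$, each with a weight $\omega_J$ and a scale $\lambda_J$.

- Each block $B$ added in the last $j$ rounds is an *outer* group, with $\omega_J=s_B^2\ge\omega_0$ and $\lambda_J=\Lambda\omega_J^{1/2-1/p}$.
- All other blocks form the *inner* group, with $\omega_J=\omega_0$ and $\lambda_J=\Lambda$. Each of these blocks has $s_B^2\ge\omega_0N_1^{-j}$.

Every group satisfies
$$
\sum_{B\in J}s_B^2\le2\omega_J,\qquad \lambda_J\ge\Lambda\omega_J^{1/2-1/p}. \tag{12}
$$

Assign to each group twice as many coordinates of $\mathbb R^d$ as its dimension, using disjoint sets that omit the first coordinate. Write $x_J$ for these coordinates of $x$. With $E_J$ as in (10), define
$$
y(x)_J=\lambda_JE_J^\top x_J,\qquad S(x)=\langle e_1,x\rangle-2+f(y(x)),\qquad x_0=3e_1.
$$
Then $S(0)<0<S(x_0)$ and $\|\nabla S\|_q\ge1$ everywhere. By duality, $\|E_J^\top x_J\|\le\|x_J\|_p$. The outer weights sum to at most $2$, so Hölder's inequality gives
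$$
\|y(x)\|^2\le\Lambda^2\Bigl(\|x\|_p^2+\sum_{J\text{ outer}}\omega_J^{1-2/p}\|x_J\|_p^2\Bigr)\le3\Lambda^2\|x\|_p^2. \tag{13}
$$
Thus (1) holds on all of $\mathbb R^d$ with $L=3C_1\Lambda^2$ and $\tilde C=1$. Since $R=3$, we have $LR/\tilde C=K$.

#### 5) Stationary points have a large lock value

**Lemma 6.** *Every $\epsilon$-stationary point $x$ satisfies $G(y(x))>3/4$.*

*Proof.* Since $S(x)=0$ and $f\le1$, we have $\|x\|_p\ge1$. By Lemma 5,
$$
\langle\nabla S(x),x\rangle\le\|x\|_p+4A\le5A\|x\|_p.
$$
As $r(x)\ge1/2$, it follows that $\|\nabla S(x)\|_q\le10A$.

Suppose that $G(y(x))\le3/4$. Let $B$ be the block given by Lemma 5, and let $J$ be its group. Write $n=n(x)$, $u=x/\|x\|_p$ and $t=\|n_J\|_q$. By (10), $\|\nabla_JS\|_q\ge c_0\lambda_J\|\nabla_Jf\|$, so $t\ge c_1\lambda_Js_B$.

For an outer group this lower bound equals $c_1\Lambda\omega_J^{1/q}$. For the inner group it is at least $c_1\Lambda(\omega_0/Z)^{1/2}=M\omega_0^{1/q}$. In both cases,
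$$
t\ge M\omega_J^{1/q}. \tag{14}
$$
Next, Lemma 5, Cauchy–Schwarz and (12) give
$$
\langle\nabla_JS,x_J\rangle=\langle\nabla_Jf,y_J\rangle
\le3\omega_J^{1/2}\|\nabla_Jf\|
\le\frac{3\omega_J^{1/p}}{c_0\Lambda}\|\nabla_JS\|_q.
$$
Since $\|x\|_p\ge1$ and $c_0\Lambda\ge12$, we obtain $\langle n_J,u_J\rangle\le t\omega_J^{1/p}/4$.

Now write
$$
1-r(x)=\sum_{i=1}^d\Bigl(\frac{|u_i|^p}{p}+\frac{|n_i|^q}{q}-u_in_i\Bigr),
$$
omitting the first term in each summand when $p=\infty$. Every summand is nonnegative, by Young's inequality or by $|u_i|\le1$. Keep only the coordinates of $J$. Since (14) implies $t^{q-1}\ge\omega_J^{1/p}$, we get
$$
1-r(x)\ge\frac{t^q}{2}-\frac{t\omega_J^{1/p}}4
\ge\frac{t\omega_J^{1/p}}4\ge\frac{M\omega_0}{4}\ge2\epsilon.
$$
This contradicts $\epsilon$-stationarity. ∎

#### 6) Counting queries

Take $Q_0=\lfloor k/4^{j+2}\rfloor$ for score queries and $Q_0=1$ for gradient queries. By Lemmas 2 and 4, $G$ is $(Q,\alpha)$-hard with
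$$
Q=Q_0(N_1N_2/16)^j,\qquad \alpha\le\frac18+d^{O(1)}e^{-k'/4}\le\frac14.
$$
By (11),
$$
Q=\Omega(Q_0Z/\omega_0)=\Omega(Q_0K\epsilon^{-2/q}).
$$

Fix the random seed of an attack making at most $Q/2$ queries. The penalty $P$ and the map $y(\cdot)$ are deterministic, so each query to $S$ can be simulated by one query to $G$.

By (L1) and (13), the function $G(y(\cdot))$ is $O(\sqrt K)$-Lipschitz in $\ell_p$. After the attack outputs $\hat x$, query this function on a sufficiently fine grid of $O(\sqrt K)$ points in $[0,\hat x]$. For large $K_0$, this adds at most $Q/2$ queries. If the attack succeeded, Lemma 6 shows that some grid point has value at least $1/2$. Hardness bounds the probability of this by $1/4$. Averaging over the seed proves both bounds of the theorem. ∎

The hard instances can also be realized by binary classifiers. Replace $S$ by $\tilde S=\varphi(c'S)$, where $\varphi:\mathbb R\to(-1,1)$ is smooth, has positive derivative, and is the identity on $[-1/2,1/2]$. For a small fixed $c'>0$, we have $\tilde S=c'S$ on $\mathcal X$. This preserves $K$, $r$ and the information in every query, and $(1\pm\tilde S)/2$ are class probabilities with margin $\tilde S$.
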